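# Robust SM-canonical vectors at elliptical models: an elementary proof of consistency and of a corrected limit law

Claude

*Autonomous unpublished manuscript*

**Abstract** Canonical correlation analysis can be made robust by minimizing an M-scale of the distances between two sets of canonical variates. Adrover and Donato (2023) used empirical process theory to study the consistency and asymptotic normality of these SM-estimators. We give a self-contained treatment based on symmetry and the mean value theorem. We assume an elliptical density with nonincreasing generator, distinct leading canonical correlations, a monotone loss that is eventually constant, and consistent preliminary dispersion estimators. Consistency then holds up to a rotation, which a data-based rule reduces to a choice of signs. Asymptotic normality follows if the loss is twice continuously differentiable, second moments are finite and the preliminary estimators are asymptotically linear. Eighth moments are not needed, and the rank condition on the derivative is proved instead of assumed. Our limit theorem corrects the published one, which cannot be kept as printed: its hypotheses are contradictory for two or more canonical pairs, and its conclusion is false for one pair.

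**Keywords** Canonical correlation analysis · S-estimation · M-scales · Asymptotic normality

**Mathematics Subject Classification** 62H20 · 62F35 · 62F12

## 1 Introduction

Canonical correlation analysis (CCA), due to Hotelling (1936), summarizes the dependence between random vectors $x\in\mathbb R^p$ and $y\in\mathbb R^q$ by $r\le\min(p,q)$ pairs of linear combinations. Let $z=(x^t,y^t)^t\in\mathbb R^m$, $m=p+q$, have location $\mu$ and positive definite dispersion matrix $\Sigma$. Put

$$T_o=\operatorname{diag}(\Sigma_{xx}^{-1/2},\Sigma_{yy}^{-1/2}),\qquad M=T_o\Sigma T_o=\begin{pmatrix}I_p&R\\R^t&I_q\end{pmatrix}.$$

The canonical correlations $1>\rho_1\ge\rho_2\ge\cdots$ are the singular values of $R$, with $\rho_j=0$ for $j>\min(p,q)$. Let the rows of $A_o$ and $B_o$ be the first $r$ pairs of left and right singular vectors. The canonical vectors $\alpha_k$ and $\beta_k$ are the $k$th rows of $A_o\Sigma_{xx}^{-1/2}$ and $B_o\Sigma_{yy}^{-1/2}$, written as columns.

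Let $\mathcal O_{r,p}$ be the set of $r\times p$ matrices with orthonormal rows, and let $\Theta=\mathcal O_{r,p}\times\mathcal O_{r,q}\times\mathbb R^r$. A parameter $\theta=(A,B,a)$ and a standardizing matrix $T$ give the residual

$$e=DTz-a,\qquad D=(A,\,-B).$$

If second moments exist and $T=T_o$, then $E\|e\|^2$ is minimized over $\Theta$ at $\theta_o=(A_o,B_o,a_o)$, where $a_o=D_oT_o\mu$.

Adrover and Donato (2015) replaced this mean by an M-scale, as Maronna (2005) had done for principal components. Let $P_n$ denote the average over a random sample $z_1,\dots,z_n$, and let $\hat T=\operatorname{diag}(\hat\Sigma_{xx}^{-1/2},\hat\Sigma_{yy}^{-1/2})$ be built from preliminary dispersion estimators. For a loss $\chi$ and $0<\delta<1$, set

$$G_n(\theta,s)=P_n\,\chi\!\left(\frac{\|D\hat Tz-a\|^2}{s}\right),\qquad \sigma_n(\theta)=\inf\{s>0:G_n(\theta,s)\le\delta\}.\tag{1}$$

An *SM-estimator* is a measurable minimizer $\hat\theta=(\hat A,\hat B,\hat a)$ of $\sigma_n$ over $\Theta$, and $\hat\sigma=\sigma_n(\hat\theta)$. The SM-canonical vectors $\hat\alpha_k,\hat\beta_k$ are the rows of $\hat A\hat\Sigma_{xx}^{-1/2}$ and $\hat B\hat\Sigma_{yy}^{-1/2}$.

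Limit laws for canonical vectors were obtained by Anderson (1999) in the classical case, by Taskinen et al. (2006) for robust scatter matrices and by Alfons et al. (2017) for projection pursuit. The only treatment of SM-estimators for CCA that we know is that of Adrover and Donato (2023), cited below as AD. Their Theorem 1, on consistency, rests on the Fisher consistency theorem of their earlier paper and on an extension of a uniform convergence theorem of Ranga Rao (1962). Their main result is Theorem 2, on asymptotic normality. It also uses Euclidean classes of functions and an equicontinuity lemma of Pakes and Pollard (1989), and it assumes eighth moments and a nonsingular derivative.

None of this machinery is needed. Because the loss is eventually constant, the derivative of the estimating function is $O(1+\|z\|^2)$. The sample equations can therefore be expanded directly, and the empirical process argument is replaced by the single identity (14). Our two lemmas prove, by symmetry, the identifiability and rank properties that AD import or assume.

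The statement itself needs repair, as Proposition 1 shows. We keep the estimator, the model and the whole range of $p,q,r$. We add a rule for choosing among equivalent minimizers, we correct the covariance matrix, and for normality we add a condition on $\hat T$.

The individual devices are known. The direct expansion is the method of Cramér (1946); see Newey and McFadden (1994) for preliminary estimators and Lopuhaä (1989) for S-estimators as roots of estimating equations. Deducing consistency from weak continuity goes back to Hampel (1971). Lemma 1(i) reproves, under fewer conditions, the Fisher consistency of Adrover and Donato (2015). It uses a special case of the inequality of Anderson (1955), in the spirit of Davies (1987). Lemma 1(ii) is a variant of an eigenvalue ordering result of Raymaekers and Rousseeuw (2019).

Section 2 deals with consistency. Section 3 gives the limit law and compares it with the published one, and Section 4 concludes. The proofs are in the Appendix.

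## 2 Consistency of the SM-estimators

Throughout, $z$ has the elliptical distribution $F$ with density

$$(\det\Sigma)^{-1/2}f_0\big((z-\mu)^t\Sigma^{-1}(z-\mu)\big).$$

We use the following conditions.

**H1** $\rho_1>\dots>\rho_r>\rho_{r+1}$.

**H2** $\chi:[0,\infty)\to[0,1]$ is nondecreasing and left continuous, $\chi(0)=\chi(0+)=0$, and $\chi=1$ on $(c_0,\infty)$ for some finite $c_0$.

**H3** $f_0$ is nonincreasing.

**H4** $\hat T\to T_o$ almost surely.

These follow from conditions C0–C8 and C11a of AD. Their strict monotonicity conditions C9 and C10 are not used.

SM-estimators exist. Indeed, left continuity gives, for $s>0$,

$$\sigma_n(\theta)\le s\iff G_n(\theta,s)\le\delta.\tag{2}$$

These sublevel sets are closed because $\chi$ is lower semicontinuous. They are bounded because $G_n(\theta,s)\to1$ as $\|a\|\to\infty$.

The minimizer is never unique, since $Q\theta=(QA,QB,Qa)$ has the same scale as $\theta$ for every orthogonal $r\times r$ matrix $Q$. Any statement about individual canonical vectors thus requires a choice of $Q$. When $\hat\sigma>0$, we call $\hat\theta$ *ordered* if its residuals $\hat e=\hat D\hat Tz-\hat a$ make

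$$P_n\big[\{1-\chi(\|\hat e\|^2/\hat\sigma)\}\,\hat e\hat e^t\big]\tag{3}$$

diagonal with nondecreasing diagonal entries. One spectral decomposition turns any minimizer into an ordered one. As usual for eigenvectors, we fix the signs of an ordered estimator by the convention $(\hat AA_o^t)_{kk}\ge0$.

Write $G(\theta,s)=E\chi(\|DT_oz-a\|^2/s)$ and $e_o=D_oT_oz-a_o$.

**Lemma 1** *Assume H1–H3.*

*(i) There is $\sigma_o>0$ such that $G(\theta_o,\sigma_o)=\delta>G(\theta_o,s)$ for all $s>\sigma_o$. If $\theta\in\Theta$, $0<s\le\sigma_o$ and $G(\theta,s)\le\delta$, then $s=\sigma_o$ and $\theta=Q\theta_o$ for an orthogonal $Q$.*

*(ii) The matrix $N_o=E[\{1-\chi(\|e_o\|^2/\sigma_o)\}e_oe_o^t]$ is diagonal with strictly increasing diagonal entries.*

**Theorem 1** *Assume H1–H4. For every sequence of SM-estimators, almost surely,*

$$\hat\sigma\to\sigma_o\qquad\text{and}\qquad\min_{Q\in\mathcal O_{r,r}}\|\hat\theta-Q\theta_o\|\to0.$$

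*For ordered SM-estimators, $\hat\theta\to\theta_o$, $\hat\alpha_k\to\alpha_k$ and $\hat\beta_k\to\beta_k$ almost surely.*

*Proof* Both results are proved in the Appendix. □

## 3 Asymptotic distribution of the SM-estimators

### 3.1 Notation

From now on $\eta=(\theta,s)$ varies freely in a Euclidean neighborhood of $\eta_o=(\theta_o,\sigma_o)$, and $T$ varies over block diagonal matrices near $T_o$. Arrays are read as column vectors when we form derivatives or covariances. For a square matrix $X$, let $\operatorname{skew}X=X-X^t$, and let $\operatorname{off}X$ be its off-diagonal part. For differentiable $\chi$, put

$$w=\chi'(\|e\|^2/s),\qquad \bar z=(\bar x^t,\bar y^t)^t=T(z-\mu).$$

The estimating function lists the constraints, the scale equation, the first order conditions and the ordering rule:

$$\begin{aligned}\phi(z,\eta,T)=\Big(&AA^t-I_r,\quad BB^t-I_r,\quad \chi(\|e\|^2/s)-\delta,\\ &we,\quad \operatorname{skew}(wA^te\bar x^t),\quad \operatorname{skew}(wB^te\bar y^t),\\ &\operatorname{off}\big[\{1-\chi(\|e\|^2/s)\}ee^t\big]\Big).\end{aligned}\tag{4}$$

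Set $\phi_o=\phi(z,\eta_o,T_o)$, and let $\Omega=E\,\partial_\eta\phi$ and $\Gamma=E\,\partial_T\phi$, both evaluated at $(\eta_o,T_o)$. The unstandardized estimator is $\hat\theta^*=(\hat A\hat\Sigma_{xx}^{-1/2},\hat B\hat\Sigma_{yy}^{-1/2},\hat a)$, and $\theta_o^*$ is its population counterpart.

### 3.2 Conditions and limit law

**H5** $\chi$ is twice continuously differentiable and $E\|z\|^2<\infty$.

**H6** $\hat T-T_o=P_n\tau+o_P(n^{-1/2})$, where $\tau(z)=\operatorname{diag}(\tau_x(z),\tau_y(z))$, $E\tau=0$ and $E\|\tau\|^2<\infty$.

H5 is weaker than C12–C13 of AD. By the delta method, H6 holds whenever $\hat\Sigma_{xx}$ and $\hat\Sigma_{yy}$ are asymptotically linear with square integrable influence functions. Known dispersion matrices correspond to $\tau=0$.

**Lemma 2** *Under H1–H3 and H5, $\Omega$ has full column rank.*

Let $L$ consist of the rows of $(\Omega^t\Omega)^{-1}\Omega^t$ that correspond to $\theta$.

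**Theorem 2** *Assume H1–H5, and let $\hat\theta$ be a sequence of ordered SM-estimators. Then*

$$\hat\theta-\theta_o=-L\big[P_n\phi_o+\Gamma(\hat T-T_o)\big]+o_P\big(n^{-1/2}+\|\hat T-T_o\|\big).\tag{5}$$

*If H6 also holds, put $\psi=(\psi_A,\psi_B,\psi_a)=-L(\phi_o+\Gamma\tau)$. Then:*

*(i) $\sqrt n(\hat\theta-\theta_o)\xrightarrow{\mathcal D}\mathcal N(0,V)$, where $V=L\operatorname{Cov}(\phi_o+\Gamma\tau)L^t$.*

*(ii) $\sqrt n(\hat\theta^*-\theta_o^*)\xrightarrow{\mathcal D}\mathcal N(0,V^*)$, where*

$$V^*=\operatorname{Cov}\big(\psi_A\Sigma_{xx}^{-1/2}+A_o\tau_x,\ \ \psi_B\Sigma_{yy}^{-1/2}+B_o\tau_y,\ \ \psi_a\big).$$

*(iii) For $k\le r$, $\sqrt n(\hat\alpha_k-\alpha_k)\xrightarrow{\mathcal D}\mathcal N(0,V^*_{\alpha,k})$ and $\sqrt n(\hat\beta_k-\beta_k)\xrightarrow{\mathcal D}\mathcal N(0,V^*_{\beta,k})$. Here $V^*_{\alpha,k}$ and $V^*_{\beta,k}$ are the diagonal blocks of $V^*$ for the $k$th rows of the first two components.*

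*(iv) If $\tau=0$, and $V_{\alpha,k},V_{\beta,k}$ are the same blocks of $V$, then*

$$V^*_{\alpha,k}=\Sigma_{xx}^{-1/2}V_{\alpha,k}\Sigma_{xx}^{-1/2},\qquad V^*_{\beta,k}=\Sigma_{yy}^{-1/2}V_{\beta,k}\Sigma_{yy}^{-1/2}.$$

*Proof* Both results are proved in the Appendix. □

**Remark 1** If H4 holds only in probability, passing to subsequences gives Theorem 1 in probability and leaves Theorem 2 unchanged.

### 3.3 Comparison with the published statement

AD relax the constraints $AA^t=BB^t=I_r$ to $DD^t=2I_r$. This leads to the estimating function

$$\phi^\circ=\big(w\,(I_m-\tfrac12D^tD)\,Tz\,e^t,\ \ we\big)$$

of their equations (21) and (26). They work with $D/\sqrt2$; we omit this factor, which only rescales the parameters.

Let $\Omega_\circ=E\,\partial_\theta\phi^\circ$ and $V_\circ=E\,\phi^\circ(\phi^\circ)^t$, both at $(\eta_o,T_o)$. Condition C14 of AD requires $\Omega_\circ$ to be nonsingular. Their Theorem 2(i) asserts that

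$$\sqrt n(\hat\theta-\theta_o)\xrightarrow{\mathcal D}\mathcal N(0,\Omega_\circ^{-1}V_\circ\Omega_\circ^{-t}),\tag{6}$$

and parts (ii) and (iii) assert root-$n$ normality of the canonical vectors. No rate is assumed for $\hat T$.

**Proposition 1** *Assume H1–H5.*

*(i) If $r\ge2$, then $\Omega_\circ$ is singular.*

*(ii) If $r=1$, then $\Omega_\circ$ is nonsingular, but (6) fails for every sequence of SM-estimators, even when $\hat T=T_o$.*

*(iii) For the consistent choice $\hat T=(1+n^{-1/4})T_o$, we have $\sqrt n\|\hat\alpha_k-\alpha_k\|\to\infty$.*

*(iv) Let $r=1$ and $\hat T-T_o=o_P(n^{-1/2})$. Suppose that $(\tilde\theta,\tilde\sigma)$ is consistent for $\eta_o$ and solves the relaxed equations $P_n\phi^\circ=0$ and $G_n=\delta$ at $T=\hat T$. Then (6) holds with $\tilde\theta$ in place of $\hat\theta$.*

*Proof* See the Appendix. □

For a concrete counterexample, take a normal model with $p=q=2$, $r=1$ and $\rho_1>\rho_2=0$, together with the biweight loss $\chi(t)=1-(1-t)_+^3$. All the hypotheses of AD hold, and (6) does not. By part (iv), their covariance matrix is correct for a different estimator, namely a root of the relaxed equations with negligible standardization error.

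## 4 Concluding remarks

Ellipticity enters only through Lemmas 1 and 2. Beyond them, consistency is a compactness argument and normality is a first order expansion. For the limit law it matters that the equations retain both constraints and the dependence on $\hat T$. The identity $\hat\alpha_k^t\hat\Sigma_{xx}\hat\alpha_k=1$ shows why the preliminary estimator cannot be ignored in general. Standard errors and efficiencies of ordered SM-canonical vectors should therefore be based on (5) rather than (6).

## Appendix

We use three textbook facts.

- Empirical distributions converge weakly to $F$ almost surely (Dudley 2002, Theorem 11.4.1).
- Weakly convergent laws on $\mathbb R^m$ can be realized by almost surely convergent random vectors (Dudley 2002, Theorem 11.7.2).
- If $M$ is symmetric and $W\in\mathcal O_{r,m}$, the $i$th smallest eigenvalue of $WMW^t$ is at least that of $M$ (Poincaré's separation theorem; Horn and Johnson 2013, Sect. 4.3).

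By the first two facts, for almost every sample path there are random vectors $Z_n\to Z\sim F$ on an auxiliary space, with $Z_n$ distributed as the $n$th empirical distribution. Fix such a path. Dominated convergence gives, also along subsequences,

$$\zeta_n\to\zeta\quad\Longrightarrow\quad P_n\Psi(z,\zeta_n)\to E\Psi(z,\zeta)\tag{7}$$

for every bounded measurable $\Psi$ that is continuous at $(z,\zeta)$ for almost all $z$. Under H5 we may also assume $P_n\|z\|^2\to E\|z\|^2$. The variables $\|Z_n\|^2$ are then uniformly integrable, so in (7) it suffices that $\Psi=O(1+\|z\|^2)$ uniformly near $\zeta$.

**Proof of Lemma 1** Let $u$ consist of the first $r$ coordinates of $\Sigma^{-1/2}(z-\mu)$. Its density is $h(\|u\|^2)$, where $h(t)=\int_{\mathbb R^{m-r}}f_0(t+\|v\|^2)\,dv$. The function $h$ is nonincreasing, and

$$h(t)>h(t')\quad\text{whenever } 0<t<t' \text{ and } h(t)>0.\tag{8}$$

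Indeed, since $m>r$, equality would make $f_0$ almost everywhere periodic on $(t,\infty)$. As $f_0$ tends to zero, this would force $h(t)=0$.

(i) Consider ellipsoids $C'=\{\sum\ell_i'u_i^2\le1\}\subset C=\{\sum\ell_iu_i^2\le1\}$, with $0<\ell_i\le\ell_i'$, and a vector $c$. We claim that

$$P(u\in C'+c)\le P(u\in C),\quad\text{strictly if } P(u\in C)<1\text{ and }C'+c\ne C.\tag{9}$$

The sections of $C+c$ by lines parallel to the $i$th axis are intervals centered at $u_i=c_i$. On each such line the density is a nonincreasing function of $|u_i|$. Replacing the coordinates of $c$ by zero, one at a time, therefore never decreases $P(u\in C+c)$. This gives the weak inequality.

Suppose that $P(u\in C)<1$ and $C'+c\ne C$. The interior $U$ of the support of $u$ is a centered ball or $\mathbb R^r$, and it contains a point outside $C$ with no zero coordinate. The segment from $0$ to that point crosses $\partial C$ at some $u^*\in U$, again with no zero coordinate.

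If $c=0$, then $u^*\notin C'$, so the points of $C$ near $u^*$ form a set of positive probability outside $C'$. If $c\ne0$, consider the last replacement of a nonzero coordinate. Each line in that direction passing near $u^*$ meets $C$ in a nondegenerate interval with endpoints in $U$. By (8), the density is strictly larger inside this interval than outside it, so the replacement gains strictly on all these lines. This proves (9).

For $\theta\in\Theta$, let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $DMD^t$. Then $\|DT_oz-a\|^2$ is distributed as $\sum\lambda_i(u_i-c_i)^2$, where $c=0$ exactly when $a=DT_o\mu$.

By H1, the $r$ smallest eigenvalues of $M$ are $1-\rho_1<\dots<1-\rho_r$, and they are separated from the others. The rows of $D_o$ are corresponding eigenvectors. Since $DD^t=2I_r$, the separation theorem gives

$$\lambda_i\ge\lambda_i^o:=2(1-\rho_i).$$

Equality for all $i$ forces $D=QD_o$. To see this, let $(\gamma_j,t_j)$ be orthonormal eigenpairs of $M$. Then $\sum\lambda_i=\sum\gamma_j\|Dt_j\|^2$, with weights $\|Dt_j\|^2\in[0,2]$ adding up to $2r$. This sum is minimal only if all the weight lies on the $r$ smallest eigenvalues, in which case $D$ and $D_o$ have the same row space.

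By H2, $\chi(t)=\nu((0,t))$ for a probability measure $\nu$ on $(0,\infty)$. Hence

$$G(\theta,s)=\int P\Big(\sum\lambda_i(u_i-c_i)^2>st\Big)\,\nu(dt).$$

Applying (9) under the integral gives, for $s\le s'$,

$$G(\theta,s)\ge G(\theta_o,s').\tag{10}$$

If the right side is positive, the inequality is strict unless $s=s'$ and $\theta=Q\theta_o$ for some $Q$. The function $G(\theta_o,\cdot)$ decreases continuously from $1$ to $0$, so it equals $\delta$ at some $\sigma_o$. Both assertions of (i) now follow from (10) and its strict form.

(ii) The density $g(e)$ of $e_o$ is proportional to $h(\sum e_k^2/\lambda_k^o)$. It is even in each coordinate, so $N_o$ is diagonal. For $i<j$, let $e'$ be $e$ with coordinates $i$ and $j$ exchanged. Then

$$(N_o)_{jj}-(N_o)_{ii}=\frac12\int\{1-\chi(\|e\|^2/\sigma_o)\}\,(e_j^2-e_i^2)\{g(e)-g(e')\}\,de.$$

Since $\lambda_i^o<\lambda_j^o$, the product of the last two factors is nonnegative. By (8), it is positive almost everywhere on $\{g>0\}$. The first factor is nonnegative and has mean $1-\delta>0$ under $g$, so the integral is positive. □

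**Proof of Theorem 1** Fix a path on which (7) holds and $\hat T\to T_o$. The loss has countably many discontinuities and $\|e\|^2$ has no atoms, so (7) applies to (1) and (3).

For $s>\sigma_o$ we have $G_n(\theta_o,s)\to G(\theta_o,s)<\delta$. Hence $\limsup\hat\sigma\le\sigma_o$, and by (2), $G_n(\hat\theta,2\sigma_o)\le\delta$ eventually. It follows that $\hat a$ is bounded. Otherwise, along a subsequence, $\|\hat D\hat TZ_n-\hat a\|\to\infty$ and $G_n(\hat\theta,2\sigma_o)\to1$.

Let $(\theta,\sigma)$ be a limit point of $(\hat\theta,\hat\sigma)$. By (2) and (7), $G(\theta,s)\le\delta$ for all $s>\sigma$, so Lemma 1(i) rules out $\sigma<\sigma_o$. Letting $s\downarrow\sigma_o$ gives $G(\theta,\sigma_o)\le\delta$, and therefore $\theta=Q\theta_o$.

For ordered estimators, the limit $QN_oQ^t$ of (3) is diagonal with nondecreasing entries. By Lemma 1(ii), $Q$ is diagonal, and the sign convention gives $Q=I_r$. Multiplication by the blocks of $\hat T$ gives the convergence of $\hat\alpha_k$ and $\hat\beta_k$. □

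**Proof of Lemma 2** The functions $\chi(\|e\|^2/s)$, $we$ and $\{1-\chi(\|e\|^2/s)\}ee^t$ are continuously differentiable in $(e,s)$, and they are constant for $\|e\|^2>c_0s$. Consequently, uniformly near $(\eta_o,T_o)$,

$$\phi=O(1+\|z\|),\qquad\partial_{(\eta,T)}\phi=O(1+\|z\|^2).\tag{11}$$

In particular, we may differentiate under the expectation.

Fix $T=T_o$ and replace $a$ by the linear coordinate $b=a-DT_o\mu$, so that $e=D\bar z-b$. Rotating $\bar x$ and $\bar y$ transforms $\eta$ and $\phi$ linearly and invertibly. We may thus assume that $R$ is rectangular diagonal with entries $\rho_i$, that $A_o=(I_r,0)$ and that $B_o=(I_r,0)$.

Let $(\dot A,\dot B,\dot b,\dot s)$ lie in the kernel of $\Omega$. Dots will denote derivatives at $\eta_o$ in this direction, so each component of $E\phi$ has derivative zero.

*Step 1: $\dot b=0$.* By symmetry, $E[we]=0$ whenever $b=0$. Its derivative is therefore $-J\dot b$, where $J=E[\partial(we)/\partial e]$. The matrix $J$ is diagonal because $g$ is even in each coordinate. On almost every line parallel to the $i$th axis, integration by parts gives

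$$\int\frac{\partial(we_i)}{\partial e_i}\,g\,de_i=2\int_{e_i>0}we_i\,d(-g)\ge0.$$

By (8), this is positive if the line meets the open set $\{w>0\}\cap\operatorname{int}\{g>0\}$. That set is nonempty, since otherwise $\chi(\|e_o\|^2/\sigma_o)=\chi(0)=0$ almost surely, contrary to $\delta>0$. Thus $J_{ii}>0$ for all $i$, and $\dot b=0$. From here on we keep $b=0$.

*Step 2: the ordering equation.* Put

$$\Lambda=DMD^t,\qquad N=E[\{1-\chi(\|e\|^2/s)\}ee^t],\qquad K=E[wee^t]\Lambda^{-1}.$$

In an eigenbasis of $\Lambda$, the law of $e$ is invariant under sign changes of the coordinates. Hence $N$ and $K$ are symmetric and commute with $\Lambda$. At $\eta_o$ we have $\Lambda=\operatorname{diag}(\lambda_i^o)$, $N=N_o$ and $K=\operatorname{diag}(\kappa_i)$, with $\kappa_i>0$ because $P(w>0)>0$. Differentiating $X\Lambda=\Lambda X$ for $X=N$ and $X=K$ gives

$$(\lambda_i^o-\lambda_j^o)\dot X_{ij}=(X_{ii}-X_{jj})\dot\Lambda_{ij}.$$

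The last component of (4) says that $\dot N$ is diagonal. By Lemma 1(ii), $\dot\Lambda$ is diagonal, and hence so is $\dot K$.

The first two components of (4) give $\dot A_{ji}=-\dot A_{ij}$ and $\dot B_{ji}=-\dot B_{ij}$ for $i,j\le r$. Since $\Lambda=AA^t+BB^t-ARB^t-BR^tA^t$, we obtain

$$0=\dot\Lambda_{ij}=(\rho_i-\rho_j)(\dot A_{ij}+\dot B_{ij}),\qquad i\ne j,\quad i,j\le r.\tag{12}$$

*Step 3: the first order conditions.* Write $\bar z=MD^t\Lambda^{-1}e+v$. After multiplication by $M^{-1/2}$, this is an orthogonal decomposition of a spherical vector. Hence $(e,v)$ and $(e,-v)$ have the same law, and

$$E[we\bar z^t]=KDM=K\,(A-BR^t,\ AR-B).\tag{13}$$

Because $K$ is symmetric, the two skew components of (4) say that $A^tKBR^t$ and $B^tKAR$ have symmetric derivatives. Read entries with an index out of range as zero. As $\dot K$ is diagonal, the first of these conditions gives

$$\rho_j(\kappa_j\dot A_{ji}+\kappa_i\dot B_{ij})=\rho_i(\kappa_i\dot A_{ij}+\kappa_j\dot B_{ji}),\qquad i\ne j.$$

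The second gives the same equation with $A$ and $B$ exchanged.

For $i,j\le r$, (12) reduces the equation to $(\rho_i+\rho_j)(\kappa_i+\kappa_j)\dot A_{ij}=0$, so $\dot A_{ij}=\dot B_{ij}=0$. For $i\le r<j$, the two equations are $\rho_j\dot B_{ij}=\rho_i\dot A_{ij}$ and $\rho_j\dot A_{ij}=\rho_i\dot B_{ij}$. Both entries vanish because $\rho_i>\rho_j\ge0$. Thus $\dot A=0$ and $\dot B=0$.

The scale component of (4) now reads $-\sigma_o^{-2}E[w\|e_o\|^2]\,\dot s=0$, so $\dot s=0$. □

**Proof of Theorem 2** By Theorem 1, $\hat\eta=(\hat\theta,\hat\sigma)\to\eta_o$ almost surely. Take $n$ large enough that $\hat\sigma>0$. No $\theta\in\Theta$ has $G_n(\theta,\hat\sigma)<\delta$, since by continuity its scale would be smaller than $\hat\sigma$. Thus $\hat\theta$ minimizes $G_n(\cdot,\hat\sigma)$ over $\Theta$, with minimum $\delta$.

Differentiation in $a$ gives $P_n[we]=0$. For a skew-symmetric $X$, the curve $\hat A\exp(tX)$ stays in $\mathcal O_{r,p}$. Differentiating along it, and using $P_n[we]=0$ to center $x$, gives $P_n[we^t\hat AX\bar x]=0$. Since $X$ is arbitrary, $P_n[w\hat A^te\bar x^t]$ is symmetric. The same argument applies to $\hat B$. Together with the constraints and the ordering rule, this shows that $P_n\phi(z,\hat\eta,\hat T)=0$.

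The mean value theorem in integral form now gives

$$0=P_n\phi_o+\Omega_n(\hat\eta-\eta_o)+\Gamma_n(\hat T-T_o),\tag{14}$$

where

$$(\Omega_n,\Gamma_n)=P_n\int_0^1\partial_{(\eta,T)}\phi\big(z,\ \eta_o+t(\hat\eta-\eta_o),\ T_o+t(\hat T-T_o)\big)\,dt.$$

By (7) and (11), $(\Omega_n,\Gamma_n)\to(\Omega,\Gamma)$ almost surely. Passing to the limit in (14) shows that $E\phi_o=0$. Since $E\|\phi_o\|^2<\infty$, we have $P_n\phi_o=O_P(n^{-1/2})$. By Lemma 2, for large $n$ we may multiply (14) by $(\Omega_n^t\Omega_n)^{-1}\Omega_n^t$, which converges to $(\Omega^t\Omega)^{-1}\Omega^t$. This yields (5).

Under H6, (5) becomes $\hat\theta-\theta_o=P_n\psi+o_P(n^{-1/2})$, and the central limit theorem gives (i). The product rule gives

$$\hat A\hat\Sigma_{xx}^{-1/2}-A_o\Sigma_{xx}^{-1/2}=P_n\big(\psi_A\Sigma_{xx}^{-1/2}+A_o\tau_x\big)+o_P(n^{-1/2}),$$

and likewise for $\hat B$. This proves (ii). Taking $k$th rows gives (iii) and (iv). □

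**Proof of Proposition 1** When $T=T_o$ and $b=0$, identity (13) gives

$$E\phi^\circ=\big((I_m-\tfrac12D^tD)MD^tK,\ 0\big).\tag{15}$$

This vanishes at $(Q\theta_o,s)$ for every orthogonal $Q$ and every $s>0$.

(i) If $r\ge2$, there is a nonzero skew-symmetric $r\times r$ matrix $X$. Differentiating along $Q=\exp(tX)$ shows that the nonzero vector $X\theta_o$ lies in the kernel of $\Omega_\circ$.

(ii) By Step 1 above, a vector in the kernel of $\Omega_\circ$ has $\dot b=0$. With $\gamma=1-\rho_1$, differentiating (15) then gives

$$\kappa_1(M-\gamma I_m-\gamma D_o^tD_o)\dot D^t=0.$$

The matrix in parentheses has eigenvalue $-2\gamma\ne0$ along $D_o^t$ and is positive definite on the orthogonal complement. Hence $\dot D=0$, and $\Omega_\circ$ is nonsingular.

At $(\eta_o,T_o)$ we have $\phi^\circ=we_o\,(\Pi T_oz,1)$, where $\Pi=I_m-\frac12D_o^tD_o$ has rank $m-1$. The scalar $we_o$ is nonzero with positive probability, and $z$ has a density. Thus $V_\circ$, and with it the covariance matrix in (6), has rank $m$.

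On the other hand, $\|\hat A\|=\|A_o\|=1$ implies

$$2(\hat A-A_o)A_o^t=-\|\hat A-A_o\|^2,$$

and the same holds for $\hat B$. If $\sqrt n(\hat\theta-\theta_o)$ has a limit law, the right sides are $O_P(1/n)$. That law is then concentrated on the subspace $\{AA_o^t=BB_o^t=0\}$ of $\mathbb R^{m+1}$, which has dimension $m-1$. This contradicts (6).

(iii) Here $\|\Sigma_{xx}^{1/2}\hat\alpha_k\|=1+n^{-1/4}$, whereas $\|\Sigma_{xx}^{1/2}\alpha_k\|=1$.

(iv) The function $(\phi^\circ,\chi(\|e\|^2/s)-\delta)$ satisfies (11), so (14) applies to it. By (15), $\partial_sE\phi^\circ=0$ at $\eta_o$. The expected derivative in $(\theta,s)$ is therefore block lower triangular, with diagonal blocks $\Omega_\circ$ and $-\sigma_o^{-2}E[w\|e_o\|^2]\ne0$. Solving (14) gives $\tilde\theta-\theta_o=-\Omega_\circ^{-1}P_n\phi^\circ(z,\eta_o,T_o)+o_P(n^{-1/2})$, and the central limit theorem completes the proof. □
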